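# Identifying Tractable Quantified Constraints in Expansions of the Rooted Triple Relation and of Random Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint satisfaction problems over infinite domains are usually classified one base structure at a time. Besides equality and the rational order, the standard base structures include the random graph and the rooted triple relation of phylogenetics. When universal quantifiers are allowed, the known classifications concern equality and fragments of the rational order, such as Ord-Horn.

We prove dichotomies for quantified constraints over trees and graphs, for all finite languages that contain the relations of the base structure. For first-order expansions of the rooted triple relation, the problem is in P if the language belongs to one of two explicit syntactic classes, and it is NP-hard or coNP-hard otherwise. In particular, quantified rooted triple consistency is in P, even with unbounded alternation. For first-order expansions of the random graph with its edge and non-edge relations, the problem is in P or PSPACE-complete. The same holds for random uniform hypergraphs with finitely many colours, when every colour is in the language.

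## 1 Introduction

Let $\mathfrak B$ be a structure with a finite relational signature. The problem $\mathrm{CSP}(\mathfrak B)$ asks whether an existentially quantified conjunction of atomic formulas is true in $\mathfrak B$. The quantified problem $\mathrm{QCSP}(\mathfrak B)$ admits universal quantifiers as well. Over finite domains, every CSP is in P or NP-complete [8, 16], while QCSPs have a much wider range of complexities [17]. Over infinite domains, one fixes a homogeneous base structure and classifies the templates definable in it. For CSPs this has been done for $(\mathbb Q;<)$ [5], the random graph [6], the rooted triple relation [4], and random hypergraphs [13], among others.

For QCSPs, the classification over equality is complete [2, 18]. Its decisive relation is $\mathrm D(x,y,z)$, defined by $x=y\Rightarrow x=z$.

**Theorem 1** ([18, Corollary 6]). *Over a countably infinite domain, the QCSP of $\mathrm D$ is PSPACE-complete.*

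Over $(\mathbb Q;<)$, tractable classes were found in [3, 9], and Rydval, Semanišinová and Wrona [14] proved that every Ord-Horn QCSP is in P or coNP-hard. They showed that $x=y\Rightarrow x\ge z$ is tractable despite its resemblance to $\mathrm D$. They also showed that it becomes hard together with a relation forbidding two separate equalities to hold at once.

We ask how much of this picture is specific to linear orders, and answer the question for trees and graphs. We know of no earlier QCSP classification for either. Throughout, a *first-order expansion* of a structure consists of that structure and finitely many further relations that are first-order definable in it without parameters.

### 1.1 Trees and graphs

For leaves $x,y,z$ of a rooted binary tree, write $xy|z$ if the youngest common ancestor of $x,y$ lies strictly below that of $x,y,z$. This includes the case $x=y\ne z$. The finite structures obtained in this way have a homogeneous limit $(\mathbb L;C)$, where $C(x,y,z)$ stands for $xy|z$. Its CSP is the rooted triple consistency problem of Aho, Sagiv, Szymanski and Ullman [1].

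Let $s$ be an assignment into $\mathbb L$ and $K$ a finite nonempty set of its variables. If $s$ is not constant on $K$, the two children of the youngest common ancestor of $s(K)$ divide $K$ into two *sides* $K_0,K_1$, and we write $K_0|K_1$. The *split* $\sigma(s,K)\in\mathbb F_2^K$ is the characteristic vector of one side. If $s$ is constant on $K$, the split is zero. Splits are understood up to adding the all-ones vector $\mathbf 1$.

An *affine constraint* with scope $K$ is a condition $\sigma(s,K)\in A$, where $A$ is a linear subspace of $\mathbb F_2^K$ containing $\mathbf 1$. Examples are $x=y$ and
$$C^=(x,y,z):\quad xy|z\ \vee\ x=y=z .$$
A *negative clause* is a disjunction of disequalities. The negative clause $\mathrm{NAE}(K)$ says that the variables in $K$ are not all equal. A relation is *affine Horn* if it is defined by a conjunction of clauses $x_1\ne y_1\vee\dots\vee x_n\ne y_n\vee\alpha$, where $n\ge0$ and $\alpha$ is an optional affine constraint.

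**Theorem 2** (Bodirsky, Jonsson and Pham [4]). *Let $\mathfrak B$ be a first-order expansion of $(\mathbb L;C)$. If all its relations are affine Horn, then $\mathrm{CSP}(\mathfrak B)$ is in P. Otherwise it is NP-complete.*

For $k,q\ge2$, the *random $q$-coloured $k$-uniform hypergraph* $\mathfrak H_{k,q}$ is the homogeneous limit of the finite sets whose $k$-element subsets are coloured from $[q]=\{1,\dots,q\}$. For each colour $c$ it has a relation $E_c$, consisting of the injective $k$-tuples of that colour. Thus $\mathfrak H_{2,2}$ is the random graph with its edge and non-edge relations.

### 1.2 Contributions

A relation over $\mathbb L$ is

- *NAE-affine* if it is defined by a conjunction of affine constraints and clauses $\mathrm{NAE}(K)$;
- *strictly affine* if it is defined by a conjunction of equalities, negative clauses, and formulas $\alpha\wedge\mathrm{NAE}(K)$, where $\alpha$ is an affine constraint with scope $K$.

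A structure has one of these properties if all its relations do. The relation $C$ has both. The relation $C^=$ has only the first, and $x\ne y\vee u\ne v$ has only the second.

**Theorem 3.** *If a first-order expansion $\mathfrak B$ of $(\mathbb L;C)$ is NAE-affine or strictly affine, then $\mathrm{QCSP}(\mathfrak B)$ is in P.*

We eliminate quantifiers by describing each intermediate relation through exponentially many vector spaces. Any one of these spaces can be computed from a greatest fixed point, and only linearly many fixed points are needed. Two ingredients come from earlier work. Leaves are placed from the root downwards, as in [1, 4]. The universal player attacks a negative clause by copying one variable into all later universal variables, as in [14].

**Theorem 4.** *If a first-order expansion $\mathfrak B$ of $(\mathbb L;C)$ is neither NAE-affine nor strictly affine, then $\mathrm{QCSP}(\mathfrak B)$ is NP-hard or coNP-hard.*

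So the phenomenon of [14] persists in trees. A tractable language may let one equality force another, as $C^=$ does, or it may contain arbitrary negative clauses. Combining the two gives hardness.

Random hypergraphs behave differently. A *wire* is a relation that passes information about the colour of one hyperedge to another (Definition 15).

**Theorem 5.** *Let $k,q\ge2$, and let $\mathfrak B$ be a first-order expansion of $\mathfrak H_{k,q}$. If $\mathrm D$ or a wire has a quantified primitive positive definition in $\mathfrak B$, then $\mathrm{QCSP}(\mathfrak B)$ is PSPACE-complete. Otherwise it is in P.*

For $k=q=2$, this is a quantified counterpart of Schaefer's theorem for graphs [6], for languages containing the edge and non-edge relations. For example, $E_1(x,y)\Rightarrow E_1(u,v)$ is a wire, although the corresponding CSP is solved by Horn propagation. The proof does not use a classification of the underlying CSPs.

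## 2 Preliminaries

### 2.1 First-order structures

A *primitive positive* (pp) formula is built from atoms, including equalities and $\bot$, using $\wedge$ and $\exists$. A *quantified primitive positive* (qpp) formula may also use $\forall$. Adding finitely many qpp-definable relations to a structure does not change its QCSP, up to polynomial-time many-one reductions [2].

We view an instance as a game in which the *existential player* (EP) and the *universal player* (UP) assign their variables in the order of the prefix. The EP wins if all constraints hold. A value is *new* if it has not been played before.

We treat tuples as assignments to variables. A tuple is *injective* if its entries are distinct. By homogeneity, membership in a definable relation depends only on the equalities among the entries and on their tree, or on their colouring. Every finite extension of that tree or colouring can be realised, with the added points outside any given finite set. We use these facts without further mention.

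Disequality is pp-definable in both base structures, by $xx|y$ and by $\exists\bar z\,(E_1(x,\bar z)\wedge E_2(y,\bar z))$, respectively.

### 2.2 Trees

Let $s\colon X\to\mathbb L$. A *cluster* of $s$ is the set of all variables mapped to or below a given node of the tree of $s$. The clusters at leaves are the *blocks*. A *cherry* is a two-element cluster that is not a block. To attach a leaf *next to* a node means to give the node a new parent whose other child is that leaf.

We write $K+x$ for $K\cup\{x\}$ and $e_x$ for the unit vector at $x$. For $\emptyset\ne J\subseteq K$,
$$\sigma(s,K)|_J\ \text{ is constant or equal to }\ \sigma(s,J).\tag{1}$$

A *system* $W$ on $X$ assigns to each nonempty $K\subseteq X$ a subspace $W(K)\subseteq\mathbb F_2^K$ containing $\mathbf 1$, such that $W(K)|_J\subseteq W(J)$ whenever $\emptyset\ne J\subseteq K$. An assignment $s$ is a *solution* of $W$ if $\sigma(s,K)\in W(K)$ for all $K$.

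**Lemma 6.** *Let $W$ be a system.*

*(a) If $\sigma(s,K)\in W(K)$ for every cluster $K$ of $s$, then $s$ is a solution.*

*(b) Let $K$ be a block of a solution, and let $w\in W(K)$ be nonconstant. Replacing the leaf of $K$ by two sibling leaves, which divide $K$ as $w$ does, gives a solution.*

*Proof.* If $s$ is not constant on $J$ and $K$ is the smallest cluster containing $J$, then $\sigma(s,J)=\sigma(s,K)|_J$. This proves (a), and (b) follows. ∎

We call the operation in (b) *refining* $K$ by $w$.

## 3 Identifying the tractable cases for trees

Fix a sentence $\Phi=Q_1x_1\dots Q_nx_n\,(\alpha\wedge\nu)$, where $\alpha$ is a conjunction of affine constraints and $\nu$ is a conjunction of NAE clauses. Identifying variables in an affine constraint gives an affine constraint, so every instance over an NAE-affine structure can be written in this form. Put $X_i=\{x_1,\dots,x_i\}$.

Let $W(K)$ consist of the $w\in\mathbb F_2^K$ such that $w|_Z\in A$ for every constraint $\sigma(s,Z)\in A$ of $\alpha$ with $Z\subseteq K$. Then $W$ is a system. By (1), its solutions are exactly the assignments satisfying $\alpha$.

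**Definition 7.** A variable $x_j\in U$ is *tied* in $U$ if no $w\in W(U)$ has $w(x_j)=1$ and vanishes on $U\cap X_{j-1}$. For $\emptyset\ne K\subseteq X_i$, a set $U\subseteq X_n$ is *$(i,K)$-closed* if

- $U\cap X_i=K$,
- $U$ contains every universal variable outside $X_i$, and
- every existential variable in $U\setminus X_i$ is tied in $U$.

The set $K$ together with all universal variables outside $X_i$ is $(i,K)$-closed. A variable tied in $U$ is tied in every superset of $U$. Hence unions of $(i,K)$-closed sets are $(i,K)$-closed, and there is a largest such set, denoted $U_i(K)$.

To compute it, start with $K\cup(X_n\setminus X_i)$ and repeatedly delete an existential variable outside $X_i$ that is not tied in the current set. No member of $U_i(K)$ is ever deleted, and the final set is closed. Each test is a Gaussian elimination, so the following algorithm runs in polynomial time.

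> **Algorithm 1.** For $i=1,\dots,n$:
>
> 1. if $x_i$ is universal and tied in $U_i(X_i)$, return *false*;
> 2. if $U_i(\{x_i\})$ contains all variables of a clause of $\nu$, return *false*.
>
> If no test applies, return *true*.

**Example 8.** Consider $\exists a\,\exists b\,\forall y\,\exists u\,\exists v\ (au|b\wedge uv|y\wedge bv|a)$. Each triple contributes one linear equation and one NAE clause. On the set of all variables, the equations are $w(a)=w(u)=w(v)=w(b)$. So $b,u,v$ are tied, $U_1(\{a\})$ contains every variable, and the algorithm rejects.

If $y$ is made existential, it is deleted from this set because it is not tied. The equation $w(u)=w(v)$ disappears with it, and then $b,u,v$ are deleted too. The remaining tests do not apply either, and the algorithm accepts.

### 3.1 Eliminating quantifiers

For $\emptyset\ne K\subseteq X_i$, put $W_i(K)=W(U_i(K))|_K$. Then $W_n=W$. In this subsection, $1\le i<n$ and $x=x_{i+1}$. We call $x$ *free over $K$* if $e_x\in W_{i+1}(K+x)$. Equivalently, $x$ is not tied in $U_{i+1}(K+x)$.

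**Lemma 9.** *If $x$ is existential and free over $K$, then*
$$U_i(K)=U_{i+1}(K)\quad\text{and}\quad W_i(K)=W_{i+1}(K).$$
*In all other cases,*
$$U_i(K)=U_{i+1}(K+x)\quad\text{and}\quad W_i(K)=W_{i+1}(K+x)|_K .$$
*Each $W_i$ is a system. If $x$ is free over $K$, it is free over every nonempty subset of $K$.*

*Proof.* If $x$ is universal, the $(i,K)$-closed sets are the $(i+1,K+x)$-closed sets.

Let $x$ be existential. The $(i,K)$-closed sets are then the $(i+1,K)$-closed sets, together with those $(i+1,K+x)$-closed sets in which $x$ is tied. If $x$ is free over $K$, it is tied in no subset of $U_{i+1}(K+x)$, so there are no sets of the second kind. Otherwise $U_{i+1}(K+x)$ is of the second kind. Then $U_i(K)$ contains $x$, so it is of the second kind too, and the two sets coincide. The formulas for $W_i$ follow.

For the remaining statements, assume by downward induction that $W_{i+1}$ is a system. Then freeness passes to subsets, and in both cases
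$$W_{i+1}(K+x)|_K\ \subseteq\ W_i(K)\ \subseteq\ W_{i+1}(K).\tag{2}$$
Let $\emptyset\ne J\subseteq K$. If the first case applies to $K$, it applies to $J$, and $W_i(K)|_J\subseteq W_i(J)$ follows. Otherwise $W_i(K)|_J\subseteq W_{i+1}(J+x)|_J\subseteq W_i(J)$. ∎

**Lemma 10.** *Let $s\colon X_i\to\mathbb L$.*

*(a) Let $x$ be existential. Then $s$ extends to a solution of $W_{i+1}$ if and only if it is a solution of $W_i$. The extension can be chosen so that $x$ gets a new value or joins a block over which it is not free.*

*(b) Let $x$ be universal. Then all extensions of $s$ to $x$ are solutions of $W_{i+1}$ if and only if $x$ is free over $X_i$ and $s$ is a solution of $W_i$.*

*Proof.* (a) Suppose that $s'$ extends $s$ and solves $W_{i+1}$. Let $K\subseteq X_i$ be a set on which $s$ is not constant. If $x$ is free over $K$, then $\sigma(s,K)\in W_{i+1}(K)=W_i(K)$. Otherwise the nonconstant split $\sigma(s',K+x)$ is not $e_x$, so its restriction to $K$ is nonconstant. By (1), this restriction is $\sigma(s,K)$, which therefore lies in $W_i(K)$.

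Conversely, let $s$ solve $W_i$. Walk down its tree from the root, and proceed as follows at a cluster $K$.

- If $x$ is free over $K$, attach $x$ next to the node of $K$ and stop.
- If $x$ is not free over $K$ and $K$ is a block, add $x$ to that block and stop.
- Otherwise $\sigma(s,K)$ extends to some $w\in W_{i+1}(K+x)$ by Lemma 9. Move to the side of $K$ on which $w$ takes the value $w(x)$.

Apart from $\{x\}$, every cluster of the extension that contains $x$ has the form $K+x$ for a visited $K$. Its split lies in $W_{i+1}(K+x)$ by construction. The clusters not containing $x$ are covered by (2). Now apply Lemma 6(a).

(b) Suppose that all extensions are solutions. Attaching $x$ next to the root shows that $x$ is free over $X_i$. Giving $x$ the value of a member of $K$ shows that $\sigma(s,K)\in W_{i+1}(K+x)|_K=W_i(K)$.

Conversely, suppose that both conditions hold, and let $s'$ be any extension. For nonempty $K\subseteq X_i$, (2) gives $\sigma(s',K)\in W_{i+1}(K)$. By (1), the restriction of $\sigma(s',K+x)$ to $K$ lies in $W_i(K)=W_{i+1}(K+x)|_K$. Since $x$ is free over $K$, both extensions of this vector to $x$ lie in $W_{i+1}(K+x)$. ∎

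### 3.2 False instances

Test 1 never applies to $x_1$, since all our spaces contain $\mathbf 1$. For $i>1$, it applies exactly when $x_i$ is universal and not free over $X_{i-1}$.

**Lemma 11.** *If Algorithm 1 rejects, then $\Phi$ is false.*

*Proof.* If the condition of test 1 holds for some $i$, take the largest such $i$. By Lemma 10, the formula $Q_ix_i\dots Q_nx_n\,\alpha$ defines the empty relation, so $\Phi$ is false.

Otherwise, for every $j$, the formula $Q_{j+1}x_{j+1}\dots Q_nx_n\,\alpha$ defines the solutions of $W_j$. A winning strategy of the EP must therefore produce a solution of $W_j$ after $j$ moves. Suppose that she has such a strategy and that test 2 applies to $U=U_i(\{x_i\})$. By Lemma 9, for $i\le j<n$,
$$x_{j+1}\in U\iff x_{j+1}\text{ is universal or not free over }U\cap X_j.\tag{3}$$

Let the UP copy the value of $x_i$ into all later universal variables. We show inductively that all members of $U$ receive this value. Suppose that $K=U\cap X_j$ has received it and that $x_{j+1}\in U$ is existential. Any other value would produce the split $e_{x_{j+1}}$ on $K+x_{j+1}$, which (3) excludes. Hence a clause of $\nu$ is violated, a contradiction. ∎

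### 3.3 True instances

**Lemma 12.** *If Algorithm 1 accepts, then the EP has a winning strategy under which every block with first variable $x_i$ is contained in $U_i(\{x_i\})$.*

*Proof.* Every value of $x_1$ solves $W_1$. From then on, the EP uses the extensions of Lemma 10(a). By Lemma 10, the play ends in a solution of $\alpha$.

Let $U=U_i(\{x_i\})$, and suppose that $x_{j+1}$ joins a block $K\subseteq U\cap X_j$ with first variable $x_i$. If $x_{j+1}$ is universal, it lies in $U$. If it is existential, it is not free over $K$. Then it is not free over $U\cap X_j$, and it lies in $U$ by (3). This proves the statement about blocks. Since test 2 never applies, $\nu$ holds. ∎

*Proof of Theorem 3.* Lemmas 11 and 12 settle the NAE-affine case.

In the strictly affine case, replace the atoms by their definitions and remove the equalities. To remove $x_i=x_j$ with $i<j$, reject if $x_j$ is universal, and otherwise substitute $x_i$ for $x_j$.

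Regard the disequalities of a negative clause as the edges of a graph. Call the clause *exposed* if, in every connected component, all variables except possibly the first are universal. The UP can falsify an exposed clause by copying, so we reject if there is one. Otherwise we run Algorithm 1 on the conjuncts of the form $\alpha\wedge\mathrm{NAE}(K)$ and return its answer.

Rejection is correct by Lemma 11. Suppose that the algorithm accepts. Then $U=U_i(\{x_i\})$ contains the scope of no affine constraint, so $W(U)=\mathbb F_2^U$ and no variable is tied in $U$. Hence all members of $U$ other than $x_i$ are universal. Under the strategy of Lemma 12, only the first variable of a block can therefore be existential. A falsified negative clause has each component inside a block, so it would be exposed. Thus the strategy wins. ∎

## 4 Identifying the hard cases for trees

In this section, $\mathfrak B$ is a first-order expansion of $(\mathbb L;C)$.

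### 4.1 Two reductions

Both reductions use the encoding of satisfiability from [14, 18]; see also [2]. Let $\psi$ be a 3-CNF formula with at least one clause. Introduce variables $t,f$ and a variable $y_\ell$ for each literal $\ell$. A *test* is an equation $y_\ell=t$ or $y_\ell=f$. A *step* is a set of tests, and it is *passed* if at least one of them holds.

Each clause $c$ gives a *$t$-step* $\{y_\ell=t:\ell\in c\}$. Each propositional variable $p$ gives an *$f$-step* $\{y_p=f,\ y_{\neg p}=f\}$. When $t\ne f$, the $f$-steps prevent two complementary literals from both receiving $t$. Hence, for $t\neq f$,
$$\text{some values of }\bar y\text{ pass all steps}\iff\psi\text{ is satisfiable}.\tag{4}$$

The first reduction transfers the constraint paths of [14] to trees.

**Lemma 13.** *Suppose that $\mathfrak B$ pp-defines $C^=$ and a relation $Z(t,u,f,v)$ such that*

- *no tuple of $Z$ satisfies $t=u\wedge f=v$, and*
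- *$Z$ contains all tuples satisfying $\{t,u\}|\{f,v\}$ and $t\ne u\vee f\ne v$.*

*Then $\mathrm{QCSP}(\mathfrak B)$ is coNP-hard.*

*Proof.* Number the $t$-steps $1,\dots,m$ and the $f$-steps $1,\dots,n$. Use the prefix $\exists t\,\exists f\,\forall\bar y\,\exists u_1\dots u_m\,\exists v_1\dots v_n$, and write $u_0=t$ and $v_0=f$. The constraints are

- $t\ne f$ and $Z(t,u_m,f,v_n)$;
- $C^=(u_{j-1},u_j,y)$ for each test $y=t$ in the $j$th $t$-step;
- $C^=(v_{j-1},v_j,y)$ for each test $y=f$ in the $j$th $f$-step.

If the UP passes all steps, the constraints force $u_m=t$ and $v_n=f$, so $Z$ fails.

Suppose that some step is not passed. The EP attaches new leaves $t'$ and $f'$ next to $t$ and $f$. She sets $u_j=t$ before the first $t$-step that is not passed, and $u_j=t'$ from that step on. She treats the $v_j$ in the same way. Now $C^=(z,z,y)$ always holds, $C^=(t,t',y)$ holds for every played $y\ne t$, and likewise for $f$. The constraint $Z$ holds as well. By (4), the sentence is true exactly when $\psi$ is unsatisfiable. ∎

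Call a relation *discontinuous* if it has an injective tuple $p$ with a cherry $\{x,y\}$, has some tuple with $x=y$, and does not contain the tuple obtained from $p$ by moving $y$ onto $x$.

**Lemma 14.** *If $\mathfrak B$ pp-defines a discontinuous relation, then $\mathrm{QCSP}(\mathfrak B)$ is coNP-hard.*

*Proof.* Let $R(x,y,\bar z)$ and $p$ be as in the definition. Put $R_=(x,\bar z)=R(x,x,\bar z)$, and let $p'$ be the restriction of $p$ to $x,\bar z$. Then $R_=\ne\emptyset$ and $p'\notin R_=$.

List the nonsingleton clusters of $p'$, parents before children. For a cluster with sides $K_0,K_1$, the condition $K_0|K_1$ is a conjunction of triples. Conjoin these conditions to $R$ in order, for as long as $R_=$ stays nonempty. Together they determine the tree of $p'$, so the process stops at some cluster $K$ with sides $K_0,K_1$. For the resulting relation $R$:

- $p\in R$ and $R_=\ne\emptyset$;
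- $K$ is a cluster of every tuple of $R_=$;
- no tuple of $R_=$ satisfies $K_0|K_1$.

Name the sides so that $x\notin K_1$. Choose $r\in K_1$ and $o\in K_0$, taking $o$ to be $x$ if $x\in K$. Define $G(x,y,o,b,v)$ by existentially quantifying all other variables in
$$R(x,y,\bar z)\ \wedge\bigwedge_{z\in K_0}oz|b\ \wedge\bigwedge_{z\in K_1}rz|b\ \wedge\ vw|r\ \wedge\ ow|b .$$
In bracket notation, let $T(v,b)$ be the tree $(((x,y),v),b)$ if $o$ is $x$, and the tree $((x,y),((o,v),b))$ otherwise. Here $(x,y)$ denotes a single leaf when $x=y$. We establish three properties.

*(G1) If $x=y$, then $G$ entails $ov|b$.* Consider the subtrees hanging off the path from the root to $b$. Two leaves $z,z'$ lie in the same such subtree exactly when $zz'|b$. So $K_0$ and $w$ lie in the subtree of $o$, and $K_1$ lies in that of $r$. These subtrees coincide, since otherwise $K_0|K_1$ would hold. By $vw|r$, the leaf $v$ lies in this subtree too.

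*(G2) $G$ holds on $T(v,b)$, whether or not $x=y$.* Start from a tuple of $R_=$ if $x=y$, and from $p$ otherwise. Attach $v$ next to the node of $K$, attach $b$ next to the new parent, and put $w=v$. Here and below, the cherry $\{x,y\}$ of $p$ takes the place of the leaf $x$ of $p'$.

*(G3) If $x\ne y$, then $G$ holds on $T(b,v)$.* Start from $p$. Attach $b$ next to the node of $K_0$, attach $v$ next to the new parent, and put $w=o$.

Number all steps $1,\dots,N$, and read indices modulo $N$. Consider the sentence
$$\exists t\,\exists f\,\forall\bar y\,\exists o\,\exists v_1\dots v_N\ \Big(t\ne f\ \wedge\bigwedge_j tf|v_j\ \wedge\bigwedge_j\ \bigwedge_{(y=g)\text{ in step }j}G(g,y,o,v_{j-1},v_j)\Big).$$
If $o$ is $x$, the third argument of each copy of $G$ is understood to be $g$.

Suppose that the UP passes all steps and that the constraints hold. If $o$ is not $x$, then (G1) gives $ov_j|v_{j-1}$ for all $j$. The youngest common ancestors of $o$ and $v_j$ would then descend strictly around a cycle, which is impossible. If $o$ is $x$, then (G1) and $tf|v_{j-1}$ give $tv_j|v_{j-1}$ for all $j$, with the same contradiction.

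Suppose that step $h$ is not passed. If $o$ is $x$, let the starting node be the root of the tree played so far. Otherwise the EP attaches $o$ next to that root and takes the leaf $o$ as the starting node. She attaches $v_{h-1}$ next to the starting node. She then attaches $v_{h-2},v_{h-3},\dots,v_{h-N}$, each next to the parent of the previous one. The constraints for steps $j\ne h$ hold by (G2), and those for step $h$ hold by (G3). All triples $tf|v_j$ hold too.

By (4), the sentence is true exactly when $\psi$ is unsatisfiable. ∎

### 4.2 Proof of Theorem 4

By Theorem 2 and Lemma 14, we may assume that every pp-definable relation is affine Horn and that none is discontinuous. We show that Lemma 13 applies.

Call a relation *reduced* if it is nonempty and entails no equality between distinct variables. Both tractable classes allow equalities and the empty relation. After identifying variables that are forced to be equal, we therefore obtain two pp-definable reduced relations, one not strictly affine and one not NAE-affine.

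For a reduced relation $R$, let $W_R(K)$ be the span of $\mathbf 1$ and all $\sigma(s,K)$ with $s\in R$. By (1), $W_R$ is a system, and every tuple of $R$ solves it. If $|K|\ge2$, then $W_R(K)$ contains a nonconstant vector.

**Claim.** *Let $R$ be reduced and pp-definable. A solution $s$ of $W_R$ lies in $R$ whenever some tuple of $R$ satisfies all equalities that $s$ satisfies.*

*Proof.* We use downward induction on the number of blocks of $s$. Suppose first that $s$ is injective, and take an affine Horn definition of $R$. A clause containing a disequality between distinct variables holds in $s$. Any other clause amounts to an affine constraint entailed by $R$, and it holds because $s$ solves $W_R$.

Otherwise refine a nonsingleton block of $s$, obtaining a solution $s'$ by Lemma 6(b). By induction, $s'\in R$. Identify the variables of $R$ within each block of $s'$. In the resulting relation, $s'$ is an injective tuple with a cherry, and by hypothesis some tuple makes the two variables of that cherry equal. This relation is not discontinuous, so $s\in R$. ∎

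In particular, $R$ is defined by the affine constraints of $W_R$ together with the negative clauses that $R$ entails.

*Defining $C^=$.* Let $R$ be reduced, pp-definable and not strictly affine. By the previous sentence, there is a set $K$ such that $W_R(K)\ne\mathbb F_2^K$ and $R$ does not entail $\mathrm{NAE}(K)$. Choose $K$ minimal. Then $W_R(J)=\mathbb F_2^J$ for all nonempty $J\subsetneq K$. The projection of $R$ to $K$ is reduced and contains a constant tuple. By the Claim, it is defined by the single constraint $\sigma(s,K)\in W_R(K)$.

Choose $z\in K$ with $e_z\notin W_R(K)$, and choose a nonconstant $w\in W_R(K)$ with $w(z)=1$. Replace the other variables on which $w$ is $1$ by $x$, and those on which $w$ is $0$ by $y$. Both sets are nonempty. The permitted splits of $(x,z,y)$ form a subspace containing $(1,1,1)$ and $(1,1,0)$ but not $(0,1,0)$. So the resulting relation is $C^=(x,z,y)$.

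*Defining $Z$.* Let $R$ be reduced, pp-definable and not NAE-affine. Some solution $s\notin R$ of $W_R$ satisfies every NAE clause entailed by $R$. Choose such an $s$ with as many blocks as possible. By the Claim, no tuple of $R$ satisfies all equalities of $s$. Hence $s$ has a nonsingleton block $K$. It also has a second one, $K'$, since otherwise $R$ would entail $\mathrm{NAE}(K)$.

Choose nonconstant vectors in $W_R(K)$ and $W_R(K')$. Replace the two resulting parts of $K$ by variables $t,u$, and those of $K'$ by $f,v$. Identify the variables within each other block of $s$, and quantify them existentially. This defines a relation $Z(t,u,f,v)$ with no tuple satisfying $t=u\wedge f=v$.

Refining $K$, $K'$, or both by the chosen vectors gives solutions with more blocks than $s$. They satisfy all NAE clauses that $s$ satisfies, so they lie in $R$. Thus $Z$ has both properties required in Lemma 13. ∎

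## 5 Identifying the boundary for hypergraphs

Let $\mathfrak B$ be a first-order expansion of $\mathfrak H_{k,q}$, with domain $H$. In this section, *definable* means qpp-definable in $\mathfrak B$. The notation $\chi(\bar u)=c$ means that $\bar u$ is an injective $k$-tuple of colour $c$, and $\chi(\bar u)\in S$ is read similarly.

**Definition 15.** A $2k$-ary relation $P(\bar u,\bar v)$ is a *wire* if there are $S\subseteq[q]$ and colours $a\in S$, $b\notin S$ such that

- (W1) $P(\bar u,\bar v)$ and $\chi(\bar u)\in S$ imply $\chi(\bar v)\in S$;
- (W2) for each $c\in\{a,b\}$, some $(\bar u,\bar v)\in P$ has $\chi(\bar u)=\chi(\bar v)=c$, with $\bar u$ and $\bar v$ different as sets.

We treat equalities and colours separately. For equalities, consider the following properties of a nonempty relation $R$.

- (E1) $R$ has an injective tuple or entails an equality between distinct variables.
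- (E2) If $R$ has an injective tuple, then every injective tuple in a projection of $R$ extends to an injective tuple of $R$.
- (E3) If $R$ has an injective tuple and its projection to $(x,y)$ is $H^2$, then the relation obtained by identifying $x$ and $y$ has an injective tuple.

For colours, we define a finite structure $\mathfrak F$ on $[q]$. Let $R$ arise from a relation of $\mathfrak B$ by identifying some variables (possibly none), with at least $k$ variables remaining. Each injective tuple of $R$ colours the $k$-subsets of these variables. These colourings form a relation $R^\chi$, with one coordinate for each $k$-subset. The structure $\mathfrak F$ has all relations $R^\chi$. They include the singletons $E_c^\chi=\{c\}$.

An element $d$ of a structure is *dominated* if there is $d'\ne d$ such that replacing any single occurrence of $d$ by $d'$ in a tuple of any relation gives a tuple of that relation. Sending $d$ to $d'$ is then a retraction. A structure *dismantles* to a substructure if the latter can be reached by successively deleting dominated elements.

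**Theorem 16** (Larose, Loten and Tardif [11]). *Let $\mathfrak F$ be a finite structure with finite signature and all singleton unary relations. If $\mathfrak F^2$ dismantles to its diagonal, then there is $m\ge1$ such that every unsatisfiable instance of $\mathrm{CSP}(\mathfrak F)$ has an unsatisfiable subinstance with at most $m$ constraints.*

### 5.1 The tractable case

**Lemma 17.** *Suppose that $\mathfrak F^2$ dismantles to its diagonal and that every nonempty definable relation satisfies (E1)–(E3). Then $\mathrm{QCSP}(\mathfrak B)$ is in P.*

*Proof.* Take $m$ from Theorem 16, and let $\Phi=Q_1x_1\dots Q_nx_n\,\phi$. For each conjunction $\psi$ of at most $m$ atoms of $\phi$, let $R_i^\psi(x_1,\dots,x_i)$ be defined by $Q_{i+1}x_{i+1}\dots Q_nx_n\,\psi$. Only boundedly many variables occur in $\psi$, so these relations can be looked up in a fixed table.

The algorithm rejects if some sentence $R_0^\psi$ is false. Otherwise, suppose that some $R_i^\psi$ entails $x_j=x_l$ with $j<l$. Then $x_l$ is existential, since $R_0^\psi$ is true, and every winning strategy for $\Phi$ plays $x_l=x_j$. The algorithm substitutes $x_j$ for $x_l$, deletes the quantifier of $x_l$, and restarts. If no such equality is entailed, it accepts.

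This takes polynomial time, and rejection is correct. Suppose that the algorithm accepts. By (E1), every $R_i^\psi$ of the final instance has an injective tuple.

*For each $\psi$ with at most $m$ atoms, the EP can win while playing only new values.* Suppose that she has done so up to a position $s\in R_i^\psi$ and that $x_{i+1}$ is existential. Let $y_1,\dots,y_r$ be, in order, the universal variables that repeated a value. Let $t_j$ be the first variable with the value of $y_j$. Obtain $R^{(j)}$ from $R_{i+1}^\psi$ by substituting $t_1,\dots,t_j$ for $y_1,\dots,y_j$.

The projection of $R^{(j-1)}$ to $(t_j,y_j)$ is $H^2$. Indeed, against any winning strategy for $\psi$, the UP can make the first $j-1$ repetitions and then play $y_j$ arbitrarily, which realises every orbit of pairs. By (E3) and induction, $R^{(r)}$ has an injective tuple. With its repetitions omitted, $s$ is an injective tuple in a projection of $R^{(r)}$. So (E2) provides a new value for $x_{i+1}$ that leads into $R_{i+1}^\psi$.

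*The EP wins for $\phi$.* When she plays only new values, each move of the UP is described by one of finitely many *instructions*. He either repeats an earlier value, or plays a new value and specifies the colours of all $k$-sets that it completes. In instructions, we name each value by the first variable receiving it. The instructions up to a given variable determine all equalities up to that variable.

Form an instance $I(\phi)$ of $\mathrm{CSP}(\mathfrak F)$. It has a variable $(\mu,e)$ whenever $\mu$ is a sequence of instructions for the universal variables among $x_1,\dots,x_j$, and $e$ is a $k$-set of names under $\mu$ whose last member is $x_j$. Singleton constraints fix the colours specified by the UP. For each complete sequence of instructions and each atom of $\phi$, identify the variables of the atom as the sequence prescribes. Impose the resulting relation $R^\chi$ on the variables $(\mu,e)$ given by its $k$-sets and the corresponding initial segments $\mu$.

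An atom left with fewer than $k$ distinct variables needs no constraint. Its truth depends only on the equalities, and it holds because the EP wins with new values for that atom alone.

A solution of $I(\phi)$ tells the EP how to colour the $k$-sets completed by each of her new values, and this strategy wins. Conversely, a winning strategy for $\psi$ that uses only new values gives a solution of $I(\psi)$. To obtain it, fix a play for each sequence of instructions, consistently along initial segments, and read off the colours.

Any $m$ constraints of $I(\phi)$ belong to $I(\psi)$ for some $\psi$ with at most $m$ atoms, so they are satisfiable. By Theorem 16, $I(\phi)$ is satisfiable. ∎

### 5.2 The hard cases

By repeating a vertex, the UP can identify two hyperedges. This turns a wire into a switch under his control.

**Lemma 18.** *If a wire is definable, then $\mathrm{QCSP}(\mathfrak B)$ is PSPACE-hard.*

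*Proof.* We first obtain a wire containing *all* pairs $(\bar u,\bar v)$ with $\chi(\bar u)=\chi(\bar v)\in\{a,b\}$.

Property (W1) survives relational composition, and it survives permuting the entries within $\bar u$ or within $\bar v$. For $c\in\{a,b\}$ and $j\in[k]$, let $P_{c,j}$ be a permuted copy of $P$ chosen as follows. In its witness for $c$ from (W2), each common entry of $\bar u$ and $\bar v$ occupies the same position in both tuples, and that position is not $j$. Let $P'$ be the composition of $P_{a,1},\dots,P_{a,k},P_{b,1},\dots,P_{b,k}$.

Start from a tuple of colour $c$ and pass through these factors using copies of their witnesses for $c$. Whenever an entry is not inherited from the current tuple, choose a point not used before. The factors $P_{c,1},\dots,P_{c,k}$ renew every position, and discarded points never return. Hence $P'$ contains a pair of disjoint tuples of colour $c$.

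Now let $\bar u,\bar v$ be any tuples of colour $c$. Choose $2k$ new points $\bar r,\bar s$ so that $(\bar u,\bar r)$, $(\bar r,\bar s)$ and $(\bar s,\bar v)$ are all isomorphic to this pair. These requirements are consistent, since every $k$-set constrained twice is required to have colour $c$. So $P'\circ P'\circ P'$ is the desired wire, and we rename it $P$.

Fix parameters $t\ne f$. Say that a formula $\theta(\bar u,\bar v)$, possibly with further parameters, *conducts under* a condition $\gamma$ on the parameters if

1. for $\chi(\bar u),\chi(\bar v)\in\{a,b\}$, the formula holds whenever these colours agree or $\gamma$ is false;
2. if $\gamma$ and $\theta$ hold and $\chi(\bar u)\in S$, then $\chi(\bar v)\in S$.

With $\bar z$ of length $k-1$, the formula
$$[y=g](\bar u,\bar v):=\exists\bar z\ \big(P(\bar u,(g,\bar z))\wedge P((y,\bar z),\bar v)\big)$$
conducts under $y=g$. Property 2 follows from (W1). For property 1, choose new points $\bar z$ with $\chi(g,\bar z)=\chi(\bar u)$ and $\chi(y,\bar z)=\chi(\bar v)$.

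If $\theta_1,\theta_2$ conduct under $\gamma_1,\gamma_2$, then $\theta_1\wedge\theta_2$ conducts under $\gamma_1\vee\gamma_2$. Moreover, $\exists\bar w\,(\theta_1(\bar u,\bar w)\wedge\theta_2(\bar w,\bar v))$ conducts under $\gamma_1\wedge\gamma_2$. For property 1, take $\bar w=\bar v$ if $\gamma_1$ is false, and $\bar w=\bar u$ otherwise.

To simulate quantifiers, we reuse a subformula in the manner of [15]. Let $\theta_y$ conduct under $\gamma(y)$, and define $\theta^*(\bar u,\bar v,\bar u',\bar v')$ by
$$\forall y\,\exists\bar r\,\exists\bar s\ \Big(\theta_y(\bar r,\bar s)\wedge[y=t](\bar u,\bar r)\wedge[y=t](\bar s,\bar v)\wedge[y=f](\bar u',\bar r)\wedge[y=f](\bar s,\bar v')\Big).$$
Then $\theta^*(\bar u,\bar v,\bar u,\bar v)$ conducts under $\gamma(t)\vee\gamma(f)$, and $\exists\bar w\,\theta^*(\bar u,\bar w,\bar w,\bar v)$ conducts under $\gamma(t)\wedge\gamma(f)$. Property 2 follows by instantiating $y$ with $t$ and with $f$. For property 1, choose $\bar w$ as above. Let $(\bar r,\bar s)$ be the first two arguments of $\theta^*$ if $y=t$, the last two if $y=f$, and $(\bar u,\bar u)$ otherwise.

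Take a quantified Boolean sentence with a CNF matrix, and encode its literals by $y=t$ and $y=f$. The constructions above give a formula $\theta$ of polynomial size that conducts under the condition that the sentence is true. Therefore
$$\exists t\,\exists f\,\exists\bar u\,\exists\bar v\ \big(t\ne f\wedge E_a(\bar u)\wedge E_b(\bar v)\wedge\theta(\bar u,\bar v)\big)$$
holds exactly when the Boolean sentence is false. ∎

The next lemma extends arguments used for equality languages in [2].

**Lemma 19.** *If neither a wire nor $\mathrm D$ is definable, then every nonempty definable relation satisfies (E1)–(E3).*

*Proof.* Below, $\bar z$ and $\bar z'$ are tuples of $k-1$ fresh variables. In witnesses for (W2), they receive new points.

(E1) Suppose that $R$ is a counterexample. Take a minimal set of disequalities between distinct variables that is inconsistent with $R$. It has at least two members. Conjoining all but two gives a relation $R'$ that entails $x=y\vee u=v$ but neither disjunct. Consider
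$$R'\wedge E_2(y,\bar z)\wedge E_1(u,\bar z').$$
If $\chi(x,\bar z)=1$, then $x\ne y$, so $u=v$ and $\chi(v,\bar z')=1$. A tuple of $R'$ with $x\ne y$ allows both $(x,\bar z)$ and $(v,\bar z')$ to have colour 1. A tuple with $u\ne v$ allows both to have colour 2. Projecting to these two tuples gives a wire, a contradiction.

(E2) Conjoin the colour constraints satisfied by the given tuple to $R$, one at a time. Every intermediate relation is nonempty. If the last one has an injective tuple, we are done by homogeneity.

Otherwise some intermediate relation $R'$ has an injective tuple $p$, while the next one, $R'\wedge E_a(\bar u)$, has none. By (E1), the latter entails an equality $x=y$. In $p$, the tuple $\bar u$ has a colour $b\ne a$, and $x\ne y$. So the projection of $R'\wedge E_a(x,\bar z)$ to $\bar u$ and $(y,\bar z)$ is a wire with $S=\{a\}$, a contradiction.

(E3) Suppose that $R$ is a counterexample. We first define a relation $T(x,y,u,v)$ such that

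- $T\wedge x=y$ is satisfiable and entails $u=v$;
- every pair $x\ne y$ extends to an injective tuple of $T$.

By (E1), identifying $x$ and $y$ in $R$ forces a further equality. If it is an equality between two other variables $u,v$, let $T$ be the projection of $R$ to $x,y,u,v$. If it is $u=x$, let $T_0$ be the projection to $x,y,u$, and put $T=T_0(x,y,u)\wedge T_0(x,y,v)$. In both cases, the second property follows from (E2).

Regard $T$ as a binary relation on pairs, and put $T^*=T\circ T\circ T$. Then $T^*(x,x,u,v)$ entails $u=v$. Also, $T^*(x,x,x,x)$ holds. This is clear if $T(x,x,x,x)$ holds. Otherwise $T(x,x,u,u)$ holds for some $u\ne x$, and we go around a triangle whose ordered pairs all lie in the orbit of $(x,u)$.

Let $x\ne y$. Extend this pair injectively through $T$ three times, and let $O$ be the orbit of the last pair. Then $T^*(x,y,u,v)$ holds for every $(u,v)\in O$ with $u\notin\{x,y\}$. Indeed, the two middle pairs can be realised by four new points, because the first and last copies of $T$ then share at most one point.

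It follows that
$$\exists u\ \big(T^*(x,y,u,x)\wedge T^*(x,y,u,z)\big)$$
defines $\mathrm D(x,y,z)$. For $x=y$, it holds exactly when $z=x$. For $x\ne y$, it is witnessed by a new point $u$ with $(u,x),(u,z)\in O$. This is a contradiction. ∎

Deriving implications from unbounded obstructions is familiar from L-hardness proofs [12, 10]. We need an implication defined by a tree, so that it can be realised with hyperedges. The tree below is the one used by Briceño, Bulatov, Dalmau and Larose [7, Lemma 2.8].

**Lemma 20.** *If $\mathfrak F^2$ does not dismantle to its diagonal, then a wire is definable.*

*Proof.* Delete dominated off-diagonal elements of $\mathfrak F^2$ for as long as possible. This gives a retraction $\pi$ onto a substructure $\mathfrak G$ that properly contains the diagonal and has no dominated off-diagonal element.

For $d\in\mathfrak G$, define a tree-shaped instance $I_n(d)$ whose root is labelled $d$. If $n=0$ or $d$ is diagonal, it consists of the root alone, which is called a *boundary* variable. Otherwise, for each relation, each tuple $\bar d$ of that relation in $\mathfrak G$, and each position $i$ with $d_i=d$, add one constraint with that relation. It has the root in position $i$, and the root of a fresh copy of $I_{n-1}(d_j)$ in each other position $j$.

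The labelling is a solution over $\mathfrak G$, and it is the only solution with its boundary values. Indeed, by induction such a solution agrees with the labelling below the root, and a different value at the root would dominate $d$.

Fix an off-diagonal $d$, and let $n=q^22^q$. Write $\rho$ for the root of $I_n(d)$ and $(g,h)$ for the labelling. Both $g$ and $h$ are solutions over $\mathfrak F$. No solution $h'$ agrees with $h$ on the boundary and has $h'(\rho)=g(\rho)$. Otherwise $\pi\circ(g,h')$ would agree with the labelling on the boundary and send $\rho$ to the diagonal.

Using singleton constraints, fix the boundary variables to their $h$-values one at a time, beginning with those that have diagonal labels. These first constraints keep $g$ as a solution. At some later variable $\lambda_0$, necessarily at depth $n$, the value $g(\rho)$ becomes impossible for $\rho$. Let $I$ be the instance just before $\lambda_0$ is fixed. It has the solution $h$ and a solution $g'$ with $g'(\rho)=g(\rho)$.

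Let $\lambda_0,\dots,\lambda_n=\rho$ be the path to the root. Let $S_i$ be the set of values of $\lambda_i$ in those solutions of $I$ that send $\lambda_0$ to $h(\lambda_0)$. Two solutions that agree at $\lambda_i$ can be spliced there. Consequently,

- $h(\lambda_i)\in S_i$ and $g'(\lambda_i)\notin S_i$;
- for $i<j$, every solution sending $\lambda_i$ into $S_i$ sends $\lambda_j$ into $S_j$.

By the choice of $n$, there are $i<j$ with $(S_i,h(\lambda_i),g'(\lambda_i))=(S_j,h(\lambda_j),g'(\lambda_j))$.

Translate $I$ into a formula over $\mathfrak B$, from the root downwards. Represent the root by $k$ variables. Replace a constraint $R^\chi$ by the atom $R$, using the $k$ variables of its parent at the appropriate $k$-subset and fresh variables elsewhere. The other $k$-subsets represent its children. Each of them contains a fresh variable, so distinct variables of $I$ are represented by distinct $k$-sets. Finally, require all variables of the formula to be different.

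Every colouring can be realised in $\mathfrak H_{k,q}$, so the solutions of this formula induce exactly the solutions of $I$. Its projection to the tuples representing $\lambda_i$ and $\lambda_j$ is a wire, with $S=S_i$, $a=h(\lambda_i)$ and $b=g'(\lambda_i)$. ∎

*Proof of Theorem 5.* A position of the game is described by its equalities and a colouring of polynomial size, so $\mathrm{QCSP}(\mathfrak B)$ is in PSPACE. If $\mathrm D$ or a wire is definable, it is PSPACE-hard by Theorem 1 or Lemma 18. Otherwise Lemmas 19 and 20 supply the hypotheses of Lemma 17, and it is in P. ∎

## 6 Open questions

Theorem 4 gives only lower bounds for the hard cases over trees.

*Question 1:* Is each of these problems complete for NP, coNP or PSPACE?

Both dichotomies assume that the base relations belong to the language. Without this assumption, NP-complete problems occur over the random graph, already among equality languages [2].

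*Question 2:* Is the QCSP of every finite language definable over $(\mathbb L;C)$ or over the random graph in P, NP-hard or coNP-hard?

The random partial order combines transitivity with many independent choices.

*Question 3:* Which of its first-order expansions have a tractable QCSP?

## References

1. A. V. Aho, Y. Sagiv, T. G. Szymanski and J. D. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM J. Comput.* 10(3), 1981.
2. M. Bodirsky and H. Chen. Quantified equality constraints. *SIAM J. Comput.* 39(8), 2010.
3. M. Bodirsky, H. Chen and M. Wrona. Tractability of quantified temporal constraints to the max. *Int. J. Algebra Comput.* 24(8), 2014.
4. M. Bodirsky, P. Jonsson and T. V. Pham. The complexity of phylogeny constraint satisfaction problems. *ACM Trans. Comput. Log.* 18(3), 2017. arXiv:1503.07310.
5. M. Bodirsky and J. Kára. The complexity of temporal constraint satisfaction problems. *J. ACM* 57(2), 2010.
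6. M. Bodirsky and M. Pinsker. Schaefer's theorem for graphs. *J. ACM* 62(3), 2015.
7. R. Briceño, A. Bulatov, V. Dalmau and B. Larose. Dismantlability, connectedness, and mixing in relational structures. *J. Combin. Theory Ser. B* 147, 2021. arXiv:1901.04398.
8. A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.
9. H. Chen and M. Wrona. Guarded Ord-Horn: a tractable fragment of quantified constraint satisfaction. *TIME*, 2012.
10. L. Dorochko and M. Wrona. Constraint satisfaction problems over finitely bounded homogeneous structures: a dichotomy between FO and L-hard. arXiv:2601.22691, 2026.
11. B. Larose, C. Loten and C. Tardif. A characterisation of first-order constraint satisfaction problems. *Log. Methods Comput. Sci.* 3(4), 2007.
12. B. Larose and P. Tesson. Universal algebra and hardness results for constraint satisfaction problems. *Theoret. Comput. Sci.* 410(18), 2009.
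13. A. Mottet, T. Nagy and M. Pinsker. An order out of nowhere: a new algorithm for infinite-domain CSPs. *ICALP*, 2024.
14. J. Rydval, Ž. Semanišinová and M. Wrona. Identifying tractable quantified temporal constraints within Ord-Horn. *ICALP*, 2024. arXiv:2402.09187.
15. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
16. D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67(5), 2020.
17. D. Zhuk and B. Martin. QCSP monsters and the demise of the Chen conjecture. *J. ACM* 69(5), 2022.
18. D. Zhuk, B. Martin and M. Wrona. The complete classification for quantified equality constraints. *SODA*, 2023. arXiv:2104.00406.
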